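\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb, amsmath, cite, framed}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{rem}[thrm]{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\SVSC}{\mbox{S$\mathcal{V}$SC}}

\title{The Resource Cost of Reaching Average-Consensus as Early as Flooding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network of $n$ nodes must compute the exact average of $n$ vectors of dimension $d$, using directed signals with arbitrary delays. Topley and Krishnamurthy conjectured that an algorithm which always finishes as early as flooding must store and transmit of order $nd$ scalars. We prove this for deterministic algorithms that are piecewise smooth in real inputs, or arbitrary over a finite alphabet, even if information about the communication pattern is free. We also find the exact optimum of two costs. For real algorithms that apply one scalar rule to each coordinate, the least peak storage is $\lceil n/2\rceil d$. Without this restriction, the worst-case storage, averaged over the number of nodes heard from, is at least $(n+2)d/4$, and a linear algorithm built from the free Lie algebra attains this value when $(n-1)!$ divides $d$. As $n$ and $d$ grow at any relative rate, a variant has mean cost $(1/4+o(1))nd$ and peak cost at most $(1/e+o(1))nd$. Thus coding across coordinates strictly helps. The optimal peak constant with such coding is not determined; it lies between $1-1/\sqrt2$ and $1/e$.
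\end{abstract}

\begin{center}\Large Glossary\end{center}
\begin{framed}
\begin{itemize}
\item BM, the Bench-Mark (flooding) algorithm of \cite{TK11}.
\item SC, the Suffix Coding algorithm, Sec.~\ref{sec:sc}.
\item GSC, the Grouped Suffix Coding algorithm, Sec.~\ref{sec:gsc}.
\item \SVSC, a singly $\V$-strongly connected communication sequence, Sec.~\ref{sec:form}.
\item Time-optimal algorithm, Definition~\ref{def:opt}.
\item Coordinatewise and set-determined algorithms, Definition~\ref{def:classes}.
\item $\phi_m$ and $\psi_m$, the storage and signal costs of a node that has heard from $m$ nodes, Sec.~\ref{sec:costs}.
\end{itemize}
\end{framed}

\section{Introduction}

In the average-consensus problem each of $n$ nodes starts with a vector of dimension $d$, and every node must obtain the average of these vectors. We work in the deterministic framework of Topley and Krishnamurthy \cite{TK11}, where signals are directed, delays are arbitrary, and a sender does not know when it is heard or by whom. A node cannot know the average until a time-respecting path has reached it from every other node. Flooding, called BM in \cite{TK11}, delivers the average at that very moment, but it stores and transmits up to $n-1$ vectors.

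Call an algorithm \emph{time-optimal} if it finishes as early as BM on every communication sequence. Conjecture VII.4 of \cite{TK11} says that time-optimality costs of order $nd$ scalars. The obstacle to compression is double counting: two partial sums cannot be combined once they overlap, and a node does not know which overlaps it will meet. We prove the conjectured order and ask how much of the cost of flooding can be saved. All lower bounds below concern deterministic, exact algorithms that are either piecewise smooth in real inputs or work over a finite alphabet. The \emph{peak} cost is the worst case. The \emph{mean} cost is the worst case for a node that has heard from $m$ nodes, averaged over $1\le m\le n-1$. For BM these are $(n-1)d$ and $nd/2$.

(i) Every time-optimal algorithm has mean storage at least $(n+2)d/4$ and peak storage at least $(1-1/\sqrt2)nd$. Nearly the same bounds hold for signals, even with unlimited storage (Theorem~\ref{thm:lower}).

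(ii) Suppose that a real algorithm applies the same scalar rule to each coordinate, as the four algorithms of \cite{TK11} do. Then the least peak storage compatible with time-optimality is exactly $\lceil n/2\rceil d$ (Theorem~\ref{thm:coord}).

(iii) Mixing the coordinates beats this limit. When $(n-1)!$ divides $d$, our \emph{Suffix Coding (SC)} algorithm has mean storage exactly $(n+2)d/4$, so the first bound in (i) is sharp. Its peak cost is at most $(1+(n-1)/e)d$. A grouped version works for every $d$, and achieves the constants $1/4$ and $1/e$ whenever $n$ and $d$ both tend to infinity (Theorem~\ref{thm:upper}).

(iv) Consider real time-optimal algorithms whose stored data, like those of BM, depend only on which inputs have been heard and on their values. Among these, SC has the least storage at every single $m\le\lceil n/2\rceil$. The peak constant of this class is therefore between $\frac12\ln2\approx0.347$ and $1/e\approx0.368$ (Theorem~\ref{thm:set}).

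\subsection{Relation to Past Work}

The least-squares algorithm of \cite{TK11,TK12} uses $O(n+d)$ scalars, but it is designed for recurring connectivity and is not time-optimal. Duplicate-insensitive sketches \cite{Co04,Na04,MS08} travel at the speed of flooding with short signals, but they are randomized and approximate. Double counting can be avoided exactly by adding inputs along a hierarchy that is fixed in advance \cite{Gu01,AK06}. The upper bound in (ii) is the simplest instance of that idea, and our contribution there is the matching lower bound. The SC algorithm also sums along a tree, but its leaves are the coefficients of the inputs in node-dependent bases. Network coding in changing topologies was used in \cite{HK11} to deliver all the inputs faster; here it is used to avoid delivering them.

Several lower bounds for aggregation are known in other models. Kuhn and Oshman \cite{KO11} show that exact counting with $B$-bit messages takes $\Omega(n/B)$ rounds in directed networks of diameter two. Chen, Yu, Zhao and Gibbons \cite{Ch12} bound the communication needed for a sum under node failures. Olshevsky and Tsitsiklis \cite{OT10} bound the convergence time of smooth averaging rules with one scalar of state. Closest in spirit is the result of Burckhardt, Gotsman, Yang and Zawirski \cite{Bu14}, that a state-based replicated counter needs an overhead of order $n$. Its proof uses counts that change over time. In our setting each input is fixed, the node set is known, and any amount of information about the communication pattern is free. We know of no earlier bound of order $nd$ in this setting, and no earlier sharp constant.

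We use the following tools from elsewhere. Measuring smooth real messages by Jacobian ranks goes back to Abelson \cite{Ab80}, and was applied to data fusion by Luo and Tsitsiklis \cite{LT94}. The greedy partition behind (ii) adapts Lov\'asz's proof that a hypergraph is two-colorable if no two edges meet in exactly one point \cite{Lo79}. For (iv) we prove a version of the Erd\H{o}s--Ko--Rado theorem \cite{EKR61} in which sets are labelled by subspaces, using windows in a random order as Katona does \cite{Ka72}. The bases of the free Lie algebra used by SC are classical \cite{Re93}. Proofs of the statements we need are included.

\subsection{Outline}

Sec.~\ref{sec:prob} fixes the model and the costs, and Sec.~\ref{sec:alg} gives the algorithms. The theorems are stated in Sec.~\ref{sec:main}. Sec.~\ref{sec:ex} compares the costs and works out a small case, and Sec.~\ref{sec:conc} describes what remains open. The theorems are proved in Appendix~\ref{sec:app}.

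\section{The Time-Optimal Consensus Problem and Algorithm Assumptions}\label{sec:prob}

\subsection{Problem Formulation}\label{sec:form}

Let $\V=\{1,\dots,n\}$ with $n\ge3$. Node $i$ has an input $x_i\in\A^d$. In the \emph{real model} $\A=\R$, and in the \emph{finite model} $\A=\Z/q\Z$ for some $q\ge2$. For $P\subseteq\V$ write
\[
x_P=(x_c)_{c\in P},\qquad \sigma_P=\sum_{c\in P}x_c .
\]
All nodes know $n$ and $d$, so we take the target to be the sum $\sigma_\V$. The exact average of vectors in $\{0,\dots,q-1\}^d$ determines their sum modulo $q$. Lower bounds in the finite model therefore also apply to averaging integers.

A \emph{communication sequence} is a finite set of signals, each with a sender, a receiver, a transmission time and a reception time that is no earlier. A node receives one signal at a time. A \emph{communication path} is a chain of signals in which each is sent by the receiver of the previous one, after that reception. The \emph{heard set} of node $i$ consists of $i$ and all nodes from which a path has reached $i$. On a reception, the heard set of the receiver is united with the heard set that the sender had at transmission. A sequence is \SVSC{} if at its end every heard set is $\V$.

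\begin{defn}\label{def:opt}
An algorithm is \emph{time-optimal} if, for all inputs, the estimate of every node equals $\sigma_\V$ at the end of every \SVSC{} sequence.
\end{defn}

By Theorems IV.2 and IV.3 of \cite{TK11}, BM has this property, and no algorithm succeeds for all inputs on a sequence that is not \SVSC.

\subsection{Algorithm Assumptions}

Every algorithm in this paper is deterministic and satisfies the following assumptions.
\begin{itemize}
\item (A1): Each knowledge set (the state of a node) and each signal consists of a \emph{header} and a finite list of \emph{data} scalars in $\A$. The header determines the length of the list. The initial knowledge set of node $i$ is a function of $i$ and $x_i$.
\item (A2): The estimate of a node, and any signal that it sends, are functions of its knowledge set. On a reception, the knowledge set is replaced by a function of itself and the signal. It does not change at any other time.
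\item (A3): Fix a communication sequence, and a knowledge set or signal that occurs in it. In the real model, there is a dense open set of inputs on which its header is locally constant and its data are continuously differentiable. We call this \emph{piecewise smooth}. In the finite model, its header does not depend on the inputs, and its data may be any function of them.
\end{itemize}
Assumption (A2) is the update structure of \cite{TK11}. Some condition like (A3) is unavoidable, since interleaving digits packs any list of real numbers into one. Headers are not charged. They may hold identifiers, coefficient vectors, or the entire communication history known to the node.

\begin{defn}\label{def:classes}
An algorithm is \emph{coordinatewise} if it runs $d$ copies of a single algorithm for scalar inputs, one on each coordinate. It is \emph{set-determined} if, apart from the node identifier, the knowledge set of a node with heard set $P$ is a function of $P$ and $x_P$ alone.
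\end{defn}

For $d=1$ every algorithm is coordinatewise. BM belongs to both classes.

\subsection{Resource Costs}\label{sec:costs}

Let $\phi_m$ be the largest number of data scalars stored by a node whose heard set has $m$ elements, taken over all nodes, sequences and inputs. Let $\psi_m$ be the largest number in a signal sent by such a node. The peak and mean storage costs are
\begin{equation}
\phi_{\max}=\max_{1\le m\le n}\phi_m,\qquad \bar\phi=\frac1{n-1}\sum_{m=1}^{n-1}\phi_m ,
\end{equation}
and $\psi_{\max}$, $\bar\psi$ are defined in the same way. As in \cite{TK11}, storage means what is retained between updates, and it includes the node's own input if that is retained. Unlike \cite{TK11}, we charge one scalar per vector entry rather than two, and we let the estimate be computed on demand. Thus flooding has $\phi_m=\psi_m=md$ for $m<n$.

\section{Time-Optimal Average-Consensus Algorithms}\label{sec:alg}

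\subsection{Algorithm 1: Suffix Coding (SC)}\label{sec:sc}

We describe SC for $d=(n-1)!$. If $d$ is a multiple of $(n-1)!$, it is run on each block of $(n-1)!$ coordinates.

Regard the nodes as non-commuting letters, and write $[y,z]=yz-zy$ for integer polynomials $y,z$ in these letters. For a word $w=w_1\cdots w_k$ with distinct letters, define its \emph{comb}
\[
[w]=[\cdots[[w_1,w_2],w_3],\cdots,w_k],\qquad [w_1]=w_1 .
\]
For nonempty $S\subseteq\V$, consider the integer span of the combs of all orderings of $S$. By Lemma~\ref{lem:comb}, for \emph{each} $c\in S$, the $(|S|-1)!$ combs that begin with $c$ are a basis of this span. Let $\Lie_S$ be the corresponding space with coefficients in $\A$. An element of $\Lie_S$ is stored as $(|S|-1)!$ scalars.

Identify $\A^d$ with $\Lie_\V$ through the basis of combs that begin with $1$. Node $c$ expands its input in its own basis,
\begin{equation}\label{eq:expand}
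x_c=\sum_{w:\ w_1=c}\xi_w[w] .
\end{equation}
This defines one scalar $\xi_w$ for each of the $n!$ orderings $w$ of $\V$.

A \emph{suffix} is a word $v$ of at most $n-1$ distinct letters, possibly the empty word $\emptyset$. Let $S(v)$ be the set of letters not in $v$, and put
\begin{equation}\label{eq:y}
y_v=\sum_{u\text{ an ordering of }S(v)}\xi_{uv}[u]\ \in\ \Lie_{S(v)} .
\end{equation}
Then $y_\emptyset=\sigma_\V$. Sorting the terms of (\ref{eq:y}) by the last letter of $u$ gives
\begin{equation}\label{eq:rec}
y_v=\sum_{a\in S(v)}[y_{av},a]\qquad\text{if }|S(v)|\ge2 .
\end{equation}
Call $v$ \emph{$P$-complete} if $S(v)\subseteq P$. Call it \emph{$P$-maximal} if, in addition, $v$ is empty or its first letter is outside $P$.

\begin{framed}
\begin{center}Algorithm 1: Suffix Coding (SC)\end{center}

\noindent\emph{Signal Specification:} Send the knowledge set. Its header is the heard set $P$, and its data are the values $y_v$ of all $P$-maximal suffixes $v$.

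\noindent\emph{Knowledge Set Update:} On receiving a signal with header $Q$, evaluate $y_v$ for each $(P\cup Q)$-maximal $v$ by the following recursion. If $v$ is $P$-maximal, use the stored value. Otherwise, if $v$ is $Q$-maximal, use the received value. Otherwise apply (\ref{eq:rec}). Keep only the results, and replace $P$ by $P\cup Q$.

\noindent\emph{Consensus Estimate:} Add up $[\cdots[y_v,v_1],\cdots,v_k]$ over the $P$-maximal suffixes $v=v_1\cdots v_k$.

\noindent\emph{Initialization:} Node $c$ sets $P=\{c\}$, and $y_v=\xi_{cv}\,c$ for each $v$ with $S(v)=\{c\}$.
\end{framed}

The saving comes from (\ref{eq:y}). When $|S(v)|=k$, the value $y_v$ replaces $k!$ coefficients by $(k-1)!$ scalars.

\subsection{Algorithm 2: Grouped Suffix Coding (GSC)}\label{sec:gsc}

The SC update does not depend on which node performs it. It can therefore be applied to a small group of inputs by nodes that are outside the group. This removes the condition on $d$.

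\begin{framed}
\begin{center}Algorithm 2: Grouped Suffix Coding (GSC), with group size $g\ge2$\end{center}

\noindent\emph{Initialization:} Fix a partition of $\V$ into $\lceil n/g\rceil$ groups of at most $g$ nodes. Pad the inputs with zeros to the least dimension $d'\ge d$ divisible by $(g-1)!$. Each node initializes SC for its own group.

\noindent\emph{Signal Specification and Knowledge Set Update:} For each group $G$, apply the SC rules with $G$ in place of $\V$ and $P\cap G$ in place of $P$. Nothing is stored for $G$ while $P\cap G$ is empty.

\noindent\emph{Consensus Estimate:} Add the estimates of the groups and remove the padding.
\end{framed}

\emph{Summary:} Both algorithms are linear with integer coefficients, so they apply in both models. They are set-determined, and their header has $n$ bits. For $g=2$, GSC is coordinatewise: it keeps one vector for each pair, namely the single input heard so far (up to sign) or the sum of the two.

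\section{Main Results: The Cost of Time-Optimality}\label{sec:main}

Define
\begin{equation}
f_n(m)=(n-m)\sum_{k=n-m}^{n-1}\frac1k\quad(1\le m<n),\qquad f_n(n)=1 ,
\end{equation}
and let $F(p)=-(1-p)\ln(1-p)$ on $[0,1]$, with $F(1)=0$. The function $F$ is concave, its maximum is $1/e$, and its integral is $1/4$.

\subsection{Sufficient Resources}

\begin{thrm}\label{thm:upper}(SC and GSC Costs) In both models, SC and GSC are time-optimal.

(a) If $(n-1)!$ divides $d$, then SC has $\phi_m=\psi_m=f_n(m)\,d$ for every $m$. Hence
\[
\bar\phi=\bar\psi=\frac{n+2}4\,d,\qquad \phi_{\max}=\psi_{\max}\le\Big(1+\frac{n-1}e\Big)d .
\]

(b) For all $d\ge1$ and $g\ge2$, GSC has
\[
\phi_m=\psi_m\le\big(d+(g-1)!\big)\big(nF(m/n)+\lceil n/g\rceil\big).
\]
If $\min(n,d)\to\infty$, then for a suitable $g$ its mean costs are at most $(1/4+o(1))nd$ and its peak costs are at most $(1/e+o(1))nd$.
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{sec:appupper}.\end{IEEEproof}

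The proof shows that the estimate of a node with heard set $P$ is always $\sigma_P$. After division by $n$, both algorithms therefore reproduce the BM estimate at every node and at every time.

\subsection{Necessary Resources}

\subsubsection{General Algorithms}

The first lower bound needs only (A1)--(A3).

\begin{thrm}\label{thm:lower}(General Lower Bounds) In both models, every time-optimal algorithm satisfies the following.

(a) $\bar\phi\ge(n+2)d/4$ and $\bar\psi\ge nd/4$.

(b) $\phi_{\max}\ge(1-1/\sqrt2)\,nd$ and $\psi_{\max}\ge(1-1/\sqrt2)(n-1)d$.

(c) Every node, with at most one exception, stores at least $nd/4$ data scalars for some sequence and some input. The same holds for the signals sent by the nodes.
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{sec:applower}.\end{IEEEproof}

Together with Theorem~\ref{thm:upper}, this shows that the least mean storage is exactly $(n+2)d/4$ when $(n-1)!$ divides $d$. It also shows that the least mean storage and the least mean signal size are both $(1/4+o(1))nd$ as $\min(n,d)\to\infty$. Nonlinear rules and knowledge of the history do not improve these values.

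\begin{rem}
Conjecture VII.4 of \cite{TK11} asserts a cost of order $nd$ at each node. Part (c) proves it at all nodes but one, and the exception cannot be removed. Let a node with heard set $P$ keep $\sigma_T$ and $x_{P\setminus T}$, where $T$ is the latest heard set of node $1$ that has reached it, or $\emptyset$ if there is none. The sets $T$ are nested, so an update can keep the larger one and the inputs outside it. Node $1$ adds these inputs to its sum at once, and so stores and sends only $d$ scalars.
\end{rem}

\subsubsection{Coordinatewise Algorithms}

In the worst case, a coordinatewise algorithm saves nothing over flooding until half of the network has been heard.

\begin{thrm}\label{thm:coord}(Coordinatewise Peak Cost) In the real model, every coordinatewise time-optimal algorithm has $\phi_m\ge md$ for $m\le\lceil n/2\rceil$, and $\psi_m\ge md$ for $m\le\lfloor n/2\rfloor$. The least peak storage in this class is exactly $\lceil n/2\rceil d$. For even $n$, the least peak signal size is exactly $nd/2$.
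\end{thrm}
\begin{IEEEproof}See Appendix~\ref{sec:applower}.\end{IEEEproof}

\subsubsection{Set-Determined Algorithms}

For this class, the function $f_n$ is also a lower bound at each size in the first half of the range.

\begin{thrm}\label{thm:set}(Set-Determined Lower Bound) In the real model, every set-determined time-optimal algorithm has $\phi_m\ge f_n(m)\,d$ for $m\le\lceil n/2\rceil$. In particular, $\phi_{\max}\ge\frac12(\ln2)\,nd$.
\end{thrm}
\begin{IEEEproof}See Appendix~\ref{sec:appset}.\end{IEEEproof}

\section{Resource Costs and Examples}\label{sec:ex}

\subsection{Comparison of Resource Costs}

Table~\ref{tab:1} collects the peak constants. Table~\ref{tab:2} shows that the gain from mixing coordinates does not need a large dimension. If $4$ divides $n$, then $d=6$ already gives a lower peak cost than any coordinatewise time-optimal real algorithm. For fixed $g$, a GSC update takes $O(nd)$ arithmetic operations.

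\begin{table}[ht]
\centering
\caption{Peak storage divided by $nd$, in the real model, as $\min(n,d)\to\infty$}\label{tab:1}
\begin{tabular}{|l|c|c|}\hline
Time-optimal algorithms & Lower bound & Upper bound\\ \hline
BM \cite{TK11} & $1$ & $1$\\ \hline
Best coordinatewise & $1/2$ & $1/2$\\ \hline
Best set-determined & $\frac12\ln2\approx0.347$ & $1/e\approx0.368$\\ \hline
Best under (A1)--(A3) & $1-1/\sqrt2\approx0.293$ & $1/e\approx0.368$\\ \hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Peak cost of GSC when $g$ divides $n$ and $(g-1)!$ divides $d$}\label{tab:2}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$g$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$(g-1)!$ & 1 & 2 & 6 & 24 & 120 & 720\\ \hline
$\phi_{\max}/(nd)=\max_m f_g(m)/g$ & $1/2$ & $1/2$ & $11/24$ & $13/30$ & $77/180$ & $29/70$\\ \hline
\end{tabular}
\end{table}

\subsection{An Example with Three Nodes}

Let $n=3$, $d=2$, and write $x_c=(\alpha_c,\beta_c)$ in the basis $[123],[132]$. Up to an invertible change of coordinates, SC stores the following data for the heard sets of size two:
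\[
\begin{array}{ll}
\{1,2\}: & \alpha_1+\alpha_2,\quad \beta_1,\quad \beta_2,\\
\{1,3\}: & \beta_1+\beta_3,\quad \alpha_1,\quad \alpha_3,\\
\{2,3\}: & \alpha_2+\alpha_3,\quad \alpha_2+\beta_2,\quad \alpha_3+\beta_3 .
\end{array}
\]
Each row determines the sum of its two inputs, but neither input. Any two rows determine the input that they share, which can then be subtracted to undo the double counting. Three scalars suffice, whereas a coordinatewise real algorithm needs four.

\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), finishing as early as flooding costs a constant fraction of the resources of flooding, as Topley and Krishnamurthy expected. For large $n$ the fraction is one half for the peak cost of coordinatewise real algorithms. For large $n$ and $d$ it is also one half for the mean cost of general algorithms.

We have not determined the optimal peak cost when coordinates may be mixed. The gap is shown in Table~\ref{tab:1}. It arises because the cost of SC is largest near $m=(1-1/e)n$, beyond the range of Theorem~\ref{thm:set}. It is open whether storing more for small heard sets can reduce the cost at that size.

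\section{Appendix}\label{sec:app}

Sec.~\ref{sec:appupper} analyzes the two algorithms. Sec.~\ref{sec:applower} proves Theorems~\ref{thm:lower} and~\ref{thm:coord}, and Sec.~\ref{sec:appset} proves Theorem~\ref{thm:set}.

\subsection{Algorithm Correctness and Cost Proofs}\label{sec:appupper}

\emph{Overview of Proof.} Lemma~\ref{lem:comb} justifies the expansion (\ref{eq:expand}). Lemma~\ref{lem:merge} shows that the update never needs a value that has been discarded, and Lemma~\ref{lem:count} counts the values that are kept. These lemmas hold for any number $n\ge1$ of letters, so they apply to each GSC group.

\begin{lem}\label{lem:comb}(Comb Bases; classical, see \cite{Re93}) For $c\in S$, the combs of the orderings of $S$ that begin with $c$ form a $\Z$-basis of the integer span of all combs on $S$.
\end{lem}
\begin{IEEEproof}
By induction on the length of $w$, the only word that begins with $w_1$ in the expansion of $[w]$ is $w$ itself, with coefficient $1$. The combs that begin with $c$ are therefore independent.

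For $T\ni c$, let $\mathcal C_T$ be the integer span of the combs on $T$ that begin with $c$. We claim that $[z,[u]]\in\mathcal C_{T\cup T'}$ whenever $z\in\mathcal C_T$ and $u$ is an ordering of a nonempty set $T'$ disjoint from $T$. If $u$ is a single letter, this is the definition of a comb. If $u=u'a$, the Jacobi identity gives
\[
[z,[[u'],a]]=[[z,[u']],a]-[[z,a],[u']],
\]
and the claim follows by induction on the length of $u$.

Now let $w=ucv$ be an ordering of $S$ with $u$ nonempty. By the claim, $[uc]=-[c,[u]]$ is an integer combination of combs that begin with $c$. Bracketing with the letters of $v$ gives $[w]\in\mathcal C_S$.
\end{IEEEproof}

Since these are $\Z$-bases, they remain bases with coefficients in $\R$ or $\Z/q\Z$. Bracketing with a new letter is an integer linear map, so it too is defined in both models.

\begin{lem}\label{lem:merge}(SC Update and Estimate) The SC update computes $y_v$ for every $(P\cup Q)$-maximal $v$. The estimate of a node with heard set $P$ is $\sigma_P$.
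\end{lem}
\begin{IEEEproof}
The \emph{parent} of a nonempty suffix is obtained by deleting its first letter. Thus a nonempty suffix is $P$-maximal exactly when it is $P$-complete and its parent is not. Call $v$ \emph{admissible} if it is $(P\cup Q)$-complete, and either it is empty or its parent is neither $P$-complete nor $Q$-complete. Every $(P\cup Q)$-maximal suffix is admissible.

We show by induction on $|S(v)|$ that the recursion evaluates every admissible $v$. If $v$ is $P$-complete, then it is $P$-maximal and $y_v$ is stored. If $v$ is $Q$-complete, then it is $Q$-maximal and $y_v$ was received. Otherwise $S(v)$ lies in $P\cup Q$ but in neither set, so $|S(v)|\ge2$. Each $av$ with $a\in S(v)$ is then admissible, and (\ref{eq:rec}) applies.

Each ordering $w$ of $\V$ with $w_1\in P$ factors uniquely as $uv$ with $v$ $P$-maximal, where $u$ is the longest prefix with all letters in $P$. By (\ref{eq:y}) and (\ref{eq:expand}), the estimate is $\sum_{w:\,w_1\in P}\xi_w[w]=\sigma_P$.
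\end{IEEEproof}

\begin{lem}\label{lem:count}(SC Data Count) If $d=(n-1)!$ and $|P|=m$, then SC stores $f_n(m)\,d$ scalars.
\end{lem}
\begin{IEEEproof}
For $m=n$ only $y_\emptyset$ is stored. Let $m<n$. To specify a $P$-maximal suffix with $|S(v)|=k$, choose $S(v)\subseteq P$, then a first letter outside $P$, and then an order for the other $n-k-1$ letters. Each such suffix costs $(k-1)!$ scalars. By the beta integral, the total divided by $(n-1)!$ is
\begin{align*}
(n-m)\sum_{k=1}^m\binom mk\frac{(k-1)!\,(n-k-1)!}{(n-1)!}
&=(n-m)\int_0^1\sum_{k=1}^m\binom mk t^{k-1}(1-t)^{n-k-1}\,dt\\
&=(n-m)\int_0^1(1-t)^{n-m-1}\,\frac{1-(1-t)^m}{t}\,dt .
\end{align*}
The last fraction equals $\sum_{\ell=0}^{m-1}(1-t)^\ell$. Integrating term by term gives $f_n(m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:merge}, both algorithms have estimate $\sigma_P$, so they are time-optimal. Lemma~\ref{lem:count} gives the costs of SC. With $b=n-m$,
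\[
\sum_{m=1}^{n-1}f_n(m)=\sum_{k=1}^{n-1}\frac1k\sum_{b=1}^kb=\frac{(n-1)(n+2)}4 .
\]
For $m<n$ we also have
\begin{equation}\label{eq:fbound}
f_n(m)=1+b\sum_{k=b+1}^{n-1}\frac1k\le1+b\ln\frac{n-1}b\le1+\frac{n-1}e .
\end{equation}
This proves (a).

By (\ref{eq:fbound}), $f_n(m)\le1+nF(m/n)$, and this also holds for $m=n$. Under GSC, a node with heard set $P$ of size $m$ therefore stores at most
\[
d'\sum_G\Big(1+|G|\,F\big(|P\cap G|/|G|\big)\Big)\le d'\big(\lceil n/g\rceil+nF(m/n)\big)
\]
scalars, by the concavity of $F$. Here $d'<d+(g-1)!$. Let $g\to\infty$ slowly enough that $(g-1)!=o(d)$. The bound becomes $(F(m/n)+o(1))nd$, uniformly in $m$. Taking the mean and the maximum over $m$ proves (b).
\end{IEEEproof}

\subsection{General and Coordinatewise Lower Bound Proofs}\label{sec:applower}

\emph{Overview of Proof.} Lemma~\ref{lem:family} shows that the data of two nodes must determine the sum over the union of their heard sets, and hence the sum over the intersection. If all shared inputs but one are revealed, the two nodes must then determine the remaining one. Lemma~\ref{lem:key} concludes that their losses of information about this input add up to at most $d$. Lemma~\ref{lem:chain} bounds the size of the data in terms of such losses. We then average over heard sets in Lemma~\ref{lem:avg}, and choose them greedily in Lemma~\ref{lem:greedy}.

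\begin{defn}
Let $W\subseteq\V$. A \emph{summary family} on $W$ assigns to each $i\in P\subseteq W$ a function $M_{i,P}$ of $x_P$ such that
\begin{itemize}
\item (S1): $\sigma_P$ is a function of $M_{i,P}$;
\item (S2): for $i\ne j$, $\sigma_{P\cup Q}$ is a function of $(M_{i,P},M_{j,Q})$.
\end{itemize}
\end{defn}

An \emph{initial signal} is one sent before any reception has taken place. We say that node $i$ \emph{collects} $P$ if it receives initial signals from the nodes of $P\setminus\{i\}$, in increasing order. Its heard set is then $P$.

\begin{lem}\label{lem:family}(Summary Families of an Algorithm) For a time-optimal algorithm, the knowledge set of $i$ after collecting $P$ defines a summary family on $\V$. The signal that $i$ would then send defines a summary family on $\V\setminus\{z\}$, for any node $z$.
\end{lem}
\begin{IEEEproof}
Let $i$ collect $P$ and let $j\ne i$ collect $Q$. By (A2), sending does not change a knowledge set, so the two collections can take place in one sequence without affecting each other. Next let $j$ send to $i$. Let $i$ then receive initial signals from all nodes outside $P\cup Q$, and finally let $i$ send to every other node.

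This sequence is \SVSC, so the final estimate of $i$ is $\sigma_\V$. That estimate is a function of the two collected knowledge sets and the inputs outside $P\cup Q$. The knowledge sets do not depend on those inputs, and setting them to zero gives (S2). The same argument without $j$ and $Q$ gives (S1).

For signals, let $P,Q\subseteq\V\setminus\{z\}$. Node $z$ receives from $i$ and $j$ after their collections. It then receives initial signals from the other nodes outside $P\cup Q$, and sends to every other node. The rest of the argument is unchanged.
\end{IEEEproof}

Fix one of these families and put $N=|W|$. Thus $N=n$ for storage and $N=n-1$ for signals. An \emph{observation} is one of the finitely many functions $x_c$ or $M_{i,P}$. We measure a collection $Y$ of observations by a number $H(Y)$, as follows.

In the finite model, $H(Y)$ is the entropy of $Y$ to base $q$, for independent uniform inputs.

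In the real model, (A3) gives an open ball on which all the headers are constant and all the data are continuously differentiable. For each collection in turn, pass to the nonempty open subset on which the Jacobian of its data has the largest rank. We end with a nonempty open set on which every collection has constant rank. Fix a point $x^*$ in it, let $DY$ be the Jacobian of the data of $Y$ at $x^*$, and put $H(Y)=\operatorname{rank}DY$.

In both models write $H(Y\mid Z)=H(Y,Z)-H(Z)$.

\begin{lem}\label{lem:H}(Properties of $H$) The function $H$ is monotone and submodular, and $H(x_S)=|S|d$. The number of data scalars in $M_{i,P}$ (at $x^*$, in the real model) is at least $H(M_{i,P})$. If $Y$ is a function of $Z$, then $H(Y\mid Z)=0$, and in the real model $\ker DZ\subseteq\ker DY$.
\end{lem}
\begin{IEEEproof}
Only the last assertion in the real model is not a basic property of entropy or rank. By the constant rank theorem, each vector in $\ker DZ$ is the velocity at $x^*$ of a curve along which $Z$ is constant. Then $Y$ is constant along the curve, so the vector lies in $\ker DY$. The rows of $DY$ therefore lie in the row space of $DZ$.
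\end{IEEEproof}

In particular, $H$ obeys the chain rule, and further conditioning cannot increase it. For $c\in P$ and $R\subseteq W\setminus\{c\}$, define the \emph{loss}
\begin{equation}
\lambda_{i,P}(c\mid R)=H(x_c\mid M_{i,P},x_R)\in[0,d].
\end{equation}
It is an integer in the real model. By (S1),
\begin{equation}\label{eq:zero}
\lambda_{i,P}(c\mid R)=0\qquad\text{if }P\subseteq R\cup\{c\}.
\end{equation}

\begin{lem}\label{lem:key}(Losses at a Shared Input) If $i\ne j$ and $(P\cap Q)\setminus R=\{c\}$, then
\[
\lambda_{i,P}(c\mid R)+\lambda_{j,Q}(c\mid R)\le d .
\]
\end{lem}
\begin{IEEEproof}
Write $M=M_{i,P}$ and $M'=M_{j,Q}$, and let $H_R$ denote $H$ conditioned on $x_R$. The sets $A=P\setminus(R\cup\{c\})$ and $B=Q\setminus(R\cup\{c\})$ are disjoint. Since $M$ is a function of $(x_A,x_c,x_R)$,
\[
H_R(x_B\mid x_c,M)\ge H_R(x_B\mid x_c,x_A)=|B|d=H_R(x_B\mid x_c).
\]
Hence $H_R(M\mid x_c,x_B)=H_R(M\mid x_c)$. Since $M'$ is a function of $(x_B,x_c,x_R)$, it follows that $H_R(M\mid x_c,M')=H_R(M\mid x_c)$.

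By (S1) and (S2), the pair $(M,M')$ determines $\sigma_{P\cap Q}=\sigma_P+\sigma_Q-\sigma_{P\cup Q}$. Together with $x_R$, it therefore determines $x_c$. Thus
\begin{align*}
H_R(M)+H_R(M')&\ge H_R(M,M')=H_R(M,M',x_c)\\
&=d+H_R(M\mid x_c)+H_R(M'\mid x_c).
\end{align*}
By the chain rule, $H_R(M)-H_R(M\mid x_c)=d-\lambda_{i,P}(c\mid R)$, and likewise for $M'$. Substitution gives the result.
\end{IEEEproof}

\begin{lem}\label{lem:chain}(Size in Terms of Losses) Let $P=\{c_1,\dots,c_m\}$, and let $R_t\subseteq W\setminus\{c_1,\dots,c_t\}$ for each $t$. Then
\[
H(M_{i,P})\ge md-\sum_{t=1}^m\lambda_{i,P}(c_t\mid R_t).
\]
\end{lem}
\begin{IEEEproof}
We have $md=H(x_P\mid x_{W\setminus P})\le H(M_{i,P})+H(x_P\mid M_{i,P},x_{W\setminus P})$. Expanding the last term in the order $c_m,\dots,c_1$ gives
\[
\sum_{t=1}^mH\big(x_{c_t}\mid M_{i,P},\,x_{W\setminus\{c_1,\dots,c_t\}}\big),
\]
and each summand is at most $\lambda_{i,P}(c_t\mid R_t)$.
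\end{IEEEproof}

Let $r_m$ be the average of $H(M_{i,P})$ over all $P\subseteq W$ of size $m$ and all $i\in P$. For $a,b\ge0$ with $a+b\le N-1$, choose uniformly a partition
\[
W=A\cup B\cup\{c\}\cup R,\qquad |A|=a,\quad |B|=b,
\]
and then choose $i$ uniformly in $W\setminus B$. Let $\Lambda(a,b)$ be the expectation of $\lambda_{i,W\setminus B}(c\mid R)$. Apply Lemma~\ref{lem:chain} to a uniformly random ordering of $P$, with $R_t=\{c_{t+1},\dots,c_m\}$. Averaging gives
\begin{equation}\label{eq:rm}
r_m\ge md-\sum_{a=0}^{m-1}\Lambda(a,N-m),\qquad \Lambda(0,b)=0,
\end{equation}
where the second statement is (\ref{eq:zero}). In particular $r_m\ge d$. Also $r_m\le md$, since $M_{i,P}$ is a function of $x_P$.

\begin{lem}\label{lem:avg}(Average Size of a Summary) We have
\[
\sum_{m=1}^{N-1}r_m\ge\frac{(N-1)(N+2)}4\,d,\qquad \max_mr_m\ge\Big(1-\frac1{\sqrt2}\Big)Nd .
\]
\end{lem}
\begin{IEEEproof}
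Fix a partition as above with $a,b\ge1$. Put $P=W\setminus B$ and $Q=W\setminus A$, so that $P\cap Q=R\cup\{c\}$ and both sets have at least two elements. Let $\alpha_i=\lambda_{i,P}(c\mid R)$ for $i\in P$, and $\beta_j=\lambda_{j,Q}(c\mid R)$ for $j\in Q$. Lemma~\ref{lem:key} gives $\alpha_i+\beta_j\le d$ for $i\ne j$.

Take the indices of the two largest $\alpha_i$ and of the two largest $\beta_j$. In at least one of the two ways of matching them, both pairs consist of distinct nodes. These four values therefore sum to at most $2d$, so the average of $\alpha$ plus the average of $\beta$ is at most $d$. Averaging over partitions gives
\[
\Lambda(a,b)+\Lambda(b,a)\le d .
\]
There are $(N-1)(N-2)/2$ ordered pairs with $a,b\ge1$ and $a+b\le N-1$. Summing (\ref{eq:rm}) therefore yields
\[
\sum_{m=1}^{N-1}r_m\ge\frac{N(N-1)}2\,d-\frac{(N-1)(N-2)}4\,d=\frac{(N-1)(N+2)}4\,d .
\]

Put $\kappa=\max_mr_m/d$, so that $\kappa\le N$. Since $N\ge2$ and $r_m\le\min(m,\kappa)\,d$,
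\[
\frac{N^2}4\le\frac{(N-1)(N+2)}4\le\sum_{m=1}^{N-1}\min(m,\kappa)\le\int_0^N\min(t,\kappa)\,dt=\frac{N^2-(N-\kappa)^2}2 .
\]
Hence $N-\kappa\le N/\sqrt2$.
\end{IEEEproof}

\begin{lem}\label{lem:greedy}(Greedy Partition) Let $\theta=\lceil d/2\rceil$ in the real model, and $\theta=d/2$ in the finite model. Of any two distinct nodes in $W$, at least one, say $k$, has the following property. For each $1\le m\le\lceil N/2\rceil$ there is a set $P\ni k$ of size $m$ with
\[
H(M_{k,P})\ge d+(m-1)\theta .
\]
\end{lem}
\begin{IEEEproof}
Let the two nodes be $i$ and $j$. Order $W$ as $c_1=i,\ c_2=j,\ c_3,\dots,c_N$, and put $R_t=\{c_{t+1},\dots,c_N\}$. Start with $A=\{i\}$ and $B=\{j\}$. For $t=3,\dots,N$, with $A$ and $B$ partitioning $\{c_1,\dots,c_{t-1}\}$, define
\[
\alpha=\max_{R'\subseteq R_t}\lambda_{i,\,A\cup\{c_t\}\cup R'}(c_t\mid R_t),\qquad
\beta=\max_{R''\subseteq R_t}\lambda_{j,\,B\cup\{c_t\}\cup R''}(c_t\mid R_t).
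\]
The maxima allow for every way in which the two sets may later be extended. Outside $R_t$, the two maximizing sets meet only in $c_t$, so $\alpha+\beta\le d$ by Lemma~\ref{lem:key}. Add $c_t$ to $A$ if $\alpha\le\beta$, and to $B$ otherwise. The smaller of the two numbers is at most $d-\theta$. In the real model this uses the fact that losses are integers.

One of the final sets has at least $\lceil N/2\rceil$ elements. Let $k\in\{i,j\}$ be its first element, and let $P$ consist of its first $m$ elements. Apply Lemma~\ref{lem:chain} to $P$ in the given order, using $R_t$ for the element $c_t$. The loss at $k$ is zero by (\ref{eq:zero}). For any other $c_t\in P$, the set $P$ is among those over which the smaller maximum was taken at step $t$. The loss at $c_t$ is therefore at most $d-\theta$, and the bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For storage, $N=n$ and $\phi_m\ge r_m$, so Lemma~\ref{lem:avg} gives (a) and (b). For signals, $N=n-1$ and $\psi_m\ge r_m$, which gives (b). Since $r_{n-1}\ge d$, we also obtain
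\[
\sum_{m=1}^{n-1}\psi_m\ge\frac{(n-2)(n+1)}4\,d+d\ge\frac{n(n-1)}4\,d ,
\]
which gives (a).

For (c), take any two nodes, and in the case of signals let $z$ be a third node. By Lemma~\ref{lem:greedy}, one of the two incurs a cost of at least $(\lceil N/2\rceil+1)d/2\ge nd/4$. Hence at most one node can always stay below $nd/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coord}]
For $d=1$ in the real model we have $\theta=1$. Lemma~\ref{lem:greedy} gives $\phi_m\ge m$ for $m\le\lceil n/2\rceil$, and $\psi_m\ge m$ for $m\le\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. For general $d$, apply this to the underlying scalar algorithm and give every copy the input $x^*$. The costs are then multiplied by $d$. Conversely, GSC with $g=2$ is coordinatewise, and it stores and sends at most $d$ scalars for each of its $\lceil n/2\rceil$ groups.
\end{IEEEproof}

\subsection{Set-Determined Lower Bound Proof}\label{sec:appset}

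\emph{Overview of Proof.} In the real model, a loss is the dimension of the subspace of directions in which $x_c$ can move undetected. For a set-determined algorithm this subspace grows with the heard set. Lemma~\ref{lem:ekr} turns this monotonicity into the bound $\Lambda(a,b)\le ad/(a+b)$ for $a\le b$, and (\ref{eq:rm}) then produces $f_n$.

\begin{lem}\label{lem:ekr}(An Erd\H{o}s--Ko--Rado Inequality for Subspaces) Let $|U|=u$, and assign a subspace $L_A\subseteq\R^d$ to each nonempty $A\subseteq U$. Suppose that $L_A\subseteq L_{A'}$ when $A\subseteq A'$, and that $L_A\cap L_B=\{0\}$ when $A\cap B=\emptyset$. Then for $1\le a\le u/2$, the average of $\dim L_A$ over the sets of size $a$ is at most $ad/u$.
\end{lem}
\begin{IEEEproof}
Order $U$ uniformly at random, and let $I_k$ be the set of elements in positions $k,\dots,k+a-1$. For $a\le t\le u$ put
\[
E_t=L_{I_1}+\dots+L_{I_{t-a+1}},\qquad h(t)=\mathbb E\dim E_t .
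\]
The average to be bounded is $h(a)$.

Let $a<t<u$, and put $E'_t=L_{I_2}+\dots+L_{I_{t-a+2}}$. This subspace has the same distribution as $E_t$, and $E_t+E'_t=E_{t+1}$. The intersection $E_t\cap E'_t$ contains $L_{I_2}+\dots+L_{I_{t-a+1}}$, which has the same distribution as $E_{t-1}$. The dimension formula gives $h(t+1)+h(t-1)\le2h(t)$. Thus $h$ is concave on $\{a,\dots,u\}$.

By monotonicity, $E_t$ lies in the subspace assigned to the first $t$ elements. It therefore meets $L_{I_{t+1}}$ only in $0$, and so
\begin{equation}\label{eq:super}
h(t+a)\ge h(t)+h(a),\qquad a\le t\le u-a .
\end{equation}
Let $k=\lfloor u/a\rfloor$. By (\ref{eq:super}), the inequality $h(t)\ge t\,h(a)/a$ holds at $t=ka$, and it is an equality at $t=a$. By concavity it holds at $t=u-a$, which lies between them. Using (\ref{eq:super}) once more,
\[
d\ge h(u)\ge h(u-a)+h(a)\ge\frac ua\,h(a).
\]
\end{IEEEproof}

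\begin{IEEEproof}[Proof of Theorem~\ref{thm:set}]
Use the summary family of knowledge sets, so $W=\V$. Since the algorithm is set-determined, we write $M_P$ for $M_{i,P}$. If $\emptyset\ne P\subseteq P'$, a node can first collect $P$ and then receive initial signals from $P'\setminus P$. Hence
\begin{equation}\label{eq:mono}
M_{P'}\text{ is a function of }(M_P,x_{P'\setminus P}).
\end{equation}

Fix $c$ and $R\not\ni c$, and let $U=\V\setminus(R\cup\{c\})$. For nonempty $A\subseteq U$ put $P_A=A\cup\{c\}\cup R$ and
\[
L_A=\big\{\zeta_c:\ \zeta\in(\R^d)^n,\ \ \zeta_k=0\text{ for }k\notin A\cup\{c\},\ \ DM_{P_A}\,\zeta=0\big\}.
\]
The data $M_{P_A}$ do not depend on the inputs in $U\setminus A$. So $L_A$ is the projection of $\ker D(M_{P_A},x_R)$ onto the coordinates of $x_c$, and $\dim L_A=\lambda_{i,P_A}(c\mid R)$ for every $i\in P_A$.

We check the two hypotheses of Lemma~\ref{lem:ekr}. Let $A\subseteq A'$, and let $\zeta$ be as in the definition of $L_A$. It lies in $\ker D(M_{P_A},x_{A'\setminus A})$, and hence in $\ker DM_{P_{A'}}$ by (\ref{eq:mono}) and Lemma~\ref{lem:H}. Thus $L_A\subseteq L_{A'}$.

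Next let $A\cap B=\emptyset$, and let $\zeta,\zeta'$ be as in the definitions of $L_A,L_B$, with $\zeta_c=\zeta'_c$. The vector that equals $\zeta$ on $A\cup\{c\}$, equals $\zeta'$ on $B$, and vanishes elsewhere lies in $\ker D(M_{P_A},M_{P_B},x_R)$. Apply (S1) and (S2) with $i\in A$ and $j\in B$. They show that $x_c$ is a function of $(M_{P_A},M_{P_B},x_R)$, so $\zeta_c=0$ by Lemma~\ref{lem:H}. Thus $L_A\cap L_B=\{0\}$.

Applying Lemma~\ref{lem:ekr} and averaging over $c$ and $R$ gives $\Lambda(a,b)\le ad/(a+b)$ for $1\le a\le b$. If $m\le\lceil n/2\rceil$ and $b=n-m$, then $m-1\le b$, and (\ref{eq:rm}) gives
\[
\phi_m\ge r_m\ge d\sum_{a=0}^{m-1}\frac b{a+b}=f_n(m)\,d .
\]

Finally, take $m=\lceil n/2\rceil$, so that $b=\lfloor n/2\rfloor$. We have $b\sum_{k=b}^{2b-1}1/k\ge b\ln2$. For even $n$ this sum is $f_n(m)$. For odd $n$, $f_n(m)$ has the additional term $1/2$, which exceeds $\frac12\ln2$. In both cases $f_n(m)\ge\frac n2\ln2$.
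\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{TK11} K.~Topley and V.~Krishnamurthy, ``Average-consensus algorithms in a deterministic framework,'' arXiv:1106.4346, 2011.

\bibitem{TK12} K.~Topley and V.~Krishnamurthy, ``Average-consensus in a deterministic framework---Part I: Strong connectivity,'' \emph{IEEE Trans. Signal Process.}, 2012, doi:10.1109/TSP.2012.2215603.

\bibitem{Co04} J.~Considine, F.~Li, G.~Kollios and J.~Byers, ``Approximate aggregation techniques for sensor databases,'' in \emph{Proc. ICDE}, 2004.

\bibitem{Na04} S.~Nath, P.~B. Gibbons, S.~Seshan and Z.~R. Anderson, ``Synopsis diffusion for robust aggregation in sensor networks,'' in \emph{Proc. SenSys}, 2004.

\bibitem{MS08} D.~Mosk-Aoyama and D.~Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{Gu01} I.~Gupta, R.~van Renesse and K.~P. Birman, ``Scalable fault-tolerant aggregation in large process groups,'' in \emph{Proc. DSN}, 2001.

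\bibitem{AK06} A.~Allavena and S.~Keshav, ``LOT: Fast, efficient and robust in-network computation,'' Tech. Rep. CS-2006-22, University of Waterloo, 2006.

\bibitem{HK11} B.~Haeupler and D.~Karger, ``Faster information dissemination in dynamic networks via network coding,'' arXiv:1104.2527, 2011.

\bibitem{KO11} F.~Kuhn and R.~Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{Proc. DISC}, 2011.

\bibitem{Ch12} B.~Chen, H.~Yu, Y.~Zhao and P.~B. Gibbons, ``The cost of fault tolerance in multi-party communication complexity,'' in \emph{Proc. PODC}, 2012.

\bibitem{OT10} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.

\bibitem{Bu14} S.~Burckhardt, A.~Gotsman, H.~Yang and M.~Zawirski, ``Replicated data types: Specification, verification, optimality,'' in \emph{Proc. POPL}, 2014.

\bibitem{Ab80} H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol.~27, 1980.

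\bibitem{LT94} Z.-Q. Luo and J.~N. Tsitsiklis, ``Data fusion with minimal communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{Lo79} L.~Lov\'asz, \emph{Combinatorial Problems and Exercises}. North-Holland, 1979, Problem 13.33.

\bibitem{EKR61} P.~Erd\H{o}s, C.~Ko and R.~Rado, ``Intersection theorems for systems of finite sets,'' \emph{Quart. J. Math. Oxford}, vol.~12, 1961.

\bibitem{Ka72} G.~O.~H. Katona, ``A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem,'' \emph{J. Combin. Theory Ser. B}, vol.~13, 1972.

\bibitem{Re93} C.~Reutenauer, \emph{Free Lie Algebras}. Oxford University Press, 1993.

\end{thebibliography}
\end{document}
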